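# A Short Proof of Consistency for Nonparametric Front-door Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cavalcante, Izbicki and Stern showed that three weighting estimators based on the front-door criterion, `Frontdoor-CDE`, `Frontdoor-Odds` and `Frontdoor-S`, are consistent. Their proof uses six chains of inequalities, one for the numerator and one for the denominator of each estimator. We prove all three parts of their theorem with one two-step argument, which never expands the error of a ratio or a product. First, the estimated weight of a single instance converges in probability and is uniformly integrable, so it converges in mean. Second, symmetry passes this convergence to the sample averages. The same argument shows that `Frontdoor-CDE` needs its density estimator to converge only in probability, and that `Frontdoor-Odds` needs no second-moment assumption when the treatment is binary.

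## 1 INTRODUCTION

### 1.1 RELATED WORK

A basic task in causal inference is to learn from observational data how an outcome, $Y$, responds to an intervention on a treatment, $X$. Throughout, we fix a treatment value, $x$, and study

$$\theta := \mathbb{E}[Y \mid \text{do}(X=x)].$$

For a binary treatment, the average causal effect is the difference of two such quantities. Pearl [1995] showed that suitable mediators identify $\theta$ even when $X$ and $Y$ have hidden common causes.

**Definition 1.1.** The variables $W$ satisfy the *front-door criterion* for $(X,Y)$ if every directed path from $X$ to $Y$ meets $W$, no back-door path from $X$ to $W$ is open, and $X$ blocks every back-door path from $W$ to $Y$.

We write $f$ for densities and probability mass functions. As usual, identification comes with a positivity condition, which is in force throughout: $f(x)>0$, and $f(w\mid x')>0$ for every treatment value $x'$ whenever $f(w \mid x)>0$.

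**Theorem 1.1. [Front-door weights]** Let $W$ satisfy Definition 1.1, and let $R := f(W\mid x)/f(W\mid X)$. Then $\mathbb{E}[R]=1$. If $\mathbb{E}[R|Y|]<\infty$, then $\mathbb{E}[RY]=\theta$.

This known identity is derived in Appendix A. The weight $R$ appears in the semiparametric estimator of Fulcher et al. [2020] and in the one-step and targeted estimators of Guo et al. [2023]. In the back-door setting, Arbour et al. [2020] learn weights with a classifier and study consistency for bounded outcomes.

The closest work is Cavalcante et al. [2025], who estimate $R$ in three ways and prove that the resulting weighted averages converge to $\theta$ (their Theorem 3.1). We know of no other proof of that theorem. Theirs bounds six error terms separately. Four of these bounds add and subtract a cross term and apply the Cauchy–Schwarz inequality to both pieces. Two of the four also bring the density ratios to a common denominator.

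### 1.2 NOVELTY

We show that none of this algebra is needed. Convergence in probability passes through ratios and products automatically. Hence, it is enough to bound the *size* of the estimated weight, which can be done by inspection, instead of its *error*. Of the six chains of inequalities, a single two-line bound remains. The new argument also yields consistency under weaker assumptions (Corollary 3.2).

The remaining bound, which uses symmetry and then conditions on treatments and mediators, is taken from Cavalcante et al. [2025, Appendix B.3]. The other tools are classical. Passing to the limit under a varying envelope is the idea behind Vitali's convergence theorem and the lemma of Pratt [1960]. Dividing two laws of large numbers is the standard analysis of self-normalized importance sampling [Owen, 2013, Chapter 9].

Section 2 puts the estimators in a common form. Section 3 states the assumptions and results. Section 4 shows by example why the assumptions must be read as they are in the original proof. The new proof is in Appendix B.1.

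## 2 METHODOLOGY

Define

$$\lambda(w,x',x) := \frac{f(w\mid x)}{f(w\mid x')},\qquad O_1(w,x',x) := \frac{f(x\mid w)}{f(x'\mid w)},\qquad O_2(x',x) := \frac{f(x')}{f(x)}.$$

By Bayes' rule, $\lambda=O_1O_2$. Given a sample $(X_i,W_i,Y_i)_{i=1}^n$, the true weight of instance $i$ is $R_i:=\lambda(W_i,X_i,x)$. Each estimator of Cavalcante et al. [2025] has the form

$$\widehat\theta := \frac{\frac1n\sum_{i=1}^n \widehat R_iY_i}{\frac1n\sum_{i=1}^n \widehat R_i}, \tag{1}$$

where the estimated weights are built from fitted functions $\widehat f$, $\widehat O_1$, $\widehat O_2$ or $\widehat\lambda$:

| Part | Method | $\widehat R_i$ |
|---|---|---|
| (a) | `Frontdoor-CDE` | $\widehat f(W_i\mid x)\,/\,\widehat f(W_i\mid X_i)$ |
| (b) | `Frontdoor-Odds` | $\widehat O_1(W_i,X_i,x)\,\widehat O_2(X_i,x)$ |
| (c) | `Frontdoor-S` | $\widehat\lambda(W_i,X_i,x)$ |

Quantities with a hat depend on $n$, and all limits are taken as $n\to\infty$. When the denominator in Equation 1 is zero, $\widehat\theta$ may be given any value.

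## 3 THEORETICAL RESULTS

Subsection 3.1 recalls the assumptions of Cavalcante et al. [2025], with their numbering. Subsection 3.2 states their theorem and a refinement.

### 3.1 ASSUMPTIONS

The original proof relies on two conventions, which we make explicit.

**(C1)** The fitted functions do not use the outcomes. They are computed from $(X_i,W_i)_{i=1}^n$ and, possibly, from an input $U$ that is independent of the sample, such as a random seed or a separate training set.

**(C2)** In Assumptions 4 and 5, the fitted functions are evaluated at the sample point $(X_1,W_1)$.

All the fitting procedures in Cavalcante et al. [2025] satisfy (C1). Their proof uses (C1) when it replaces $|Y_1|$ by $\mathbb{E}[|Y_1|\mid X_1,W_1]$, and it uses (C2) whenever it invokes Assumption 4 or 5. Section 4 shows that the theorem is false without either convention.

The first two assumptions concern the data.

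**Assumption 1** (Sampling). The instances $(X_i,W_i,Y_i)$ are independent copies of $(X,W,Y)$.

**Assumption 2** (Outcome). For some finite $M$, $\sup_{x',w}\mathbb{E}[|Y|\mid X=x',W=w]<M$.

The others concern the fitted functions.

**Assumption 3** (Symmetry). Reordering the instances does not change (a) $\widehat f$, (b) $(\widehat O_1,\widehat O_2)$, (c) $\widehat\lambda$.

For a randomized fit, it is enough that reordering does not change its law given the sample.

**Assumption 4** (Convergence).

(a) $\widehat f(W_1\mid x)-f(W_1\mid x)$ and $\widehat f(W_1\mid X_1)-f(W_1\mid X_1)$ tend to $0$ in $L^2$.

(b) $(\widehat O_1-O_1)(W_1,X_1,x)$ and $(\widehat O_2-O_2)(X_1,x)$ tend to $0$ in $L^2$.

(c) $(\widehat\lambda-\lambda)(W_1,X_1,x)$ tends to $0$ in $L^1$.

**Assumption 5** (Second moments). For some finite $K$ and all $n$,

(a) $\mathbb{E}[\widehat f^{\,2}(W_1\mid x)]<K$ and $\mathbb{E}[\widehat f^{\,2}(W_1\mid X_1)]<K$,

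(b) $\mathbb{E}[\widehat O_1^{\,2}(W_1,X_1,x)]<K$ and $\mathbb{E}[O_2^2(X_1,x)]<K$.

**Assumption 6** (Lower bound). For some $\delta>0$ and all $n$, $\inf_{x',w}\min\{\widehat f(w\mid x'),f(w\mid x')\}>\delta$.

### 3.2 MAIN RESULT

**Theorem 3.1** (Cavalcante et al., 2025). Suppose that $W$ satisfies the front-door criterion for $(X,Y)$ and that Assumptions 1 and 2 hold. Then $\widehat\theta\xrightarrow{\mathbb{P}}\theta$ for

(a) `Frontdoor-CDE`, under Assumptions 3(a), 4(a), 5(a) and 6;

(b) `Frontdoor-Odds`, under Assumptions 3(b), 4(b) and 5(b);

(c) `Frontdoor-S`, under Assumptions 3(c) and 4(c).

Appendix B.1 proves the three parts together, for discrete or continuous treatments. The argument also gives the following refinement, proved in Appendix B.2.

**Corollary 3.2.**

(a) In Theorem 3.1(a), the two limits in Assumption 4(a) need only hold in probability.

(b) If $X$ is binary, Theorem 3.1(b) holds without Assumption 5(b). Moreover, the first limit in Assumption 4(b) need only hold in $L^1$, and the second in probability.

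## 4 EXAMPLES

The two examples below show that (C1) and (C2) cannot be removed from any part of Theorem 3.1. They play no role in its proof.

Consider the graph $X\to W\to Y$, with $X\sim\text{Ber}(1/2)$ and $W\sim\text{Unif}(0,1)$ independent, and let $x=1$. Then $f(w\mid x')$, $O_1$, $O_2$ and $\lambda$ all equal $1$, and $\theta=\mathbb{E}[Y]$. For a threshold $t_n$, let $S:=\{W_i: X_i=0,\ Y_i>t_n\}$ and $N:=|S|$. Take

$$\widehat f(w\mid 0)=1,\qquad \widehat f(w\mid 1)=1+n^{2/5}\,\mathbb{I}(w\in S),\qquad \widehat O_1=\widehat\lambda=\frac{\widehat f(w\mid 1)}{\widehat f(w\mid x')},\qquad \widehat O_2=1.$$

Assumptions 3 and 6 hold. Almost surely, all three methods have $\widehat R_i=1+n^{2/5}\,\mathbb{I}(W_i\in S)$, and each fitted value in Assumptions 4 and 5 equals $1$ or $\widehat R_1$.

### 4.1 FITS THAT USE THE OUTCOMES

Let $Y$ be independent of $(X,W)$, with $\mathbb{P}(Y>y)=y^{-3/2}$ for $y\ge1$, and let $t_n=n^{3/5}$. Then $\theta=3$ and $\mathbb{E}[(\widehat R_1-1)^2]=n^{-1/10}/2$. Hence, Assumptions 1–6 and (C2) hold, and only (C1) fails. Since $N$ is binomial with mean $n^{1/10}/2$,

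$$\widehat\theta\ \ge\ \frac{N}{1+n^{-3/5}N}\ \xrightarrow{\mathbb{P}}\ \infty.$$

### 4.2 ERRORS MEASURED AT A NEW POINT

Let $Y=W$ and $t_n=1/2$, so that (C1) holds. At a new, independent draw of $(X,W)$, every fitted value is almost surely $1$. Hence, Assumptions 1–6 hold if this draw replaces $(X_1,W_1)$. However, $N/n\to1/4$, so the share of the total weight carried by $S$ tends to $1$. Therefore $\widehat\theta\xrightarrow{\mathbb{P}}\mathbb{E}[W\mid W>1/2]=3/4$, whereas $\theta=1/2$.

## 5 CONCLUSION

The three estimators are consistent for one reason: their weights converge in probability and are uniformly integrable. Under Assumptions 1 and 2, the proof applies to any other symmetric weights that satisfy (C1) and have these two properties. Like the original theorem, our results concern consistency only and give no rate of convergence.

---

# Supplementary Material

## A THE FRONT-DOOR CRITERION

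As in Cavalcante et al. [2025], the only causal input is Pearl's formula. Integrals over discrete variables are sums.

**Theorem A.1** (Pearl, 1995). Under Definition 1.1 and positivity, for every measurable $h\ge0$,

$$\mathbb{E}[h(Y)\mid\text{do}(X=x)]=\iint \mathbb{E}[h(Y)\mid X=x',W=w]\,f(w\mid x)f(x')\,dw\,dx'.$$

### A.1 PROOF OF THEOREM 1.1

*Proof.* The pair $(X,W)$ has density $f(w\mid x')f(x')$. Multiplying it by $\lambda(w,x',x)$ gives $f(w\mid x)f(x')$, so the integral in Theorem A.1 equals $\mathbb{E}[R\,h(Y)]$. Take $h=1$ for the first claim. For the second, take the positive and negative parts of $y$ and subtract. □

## B PROOF OF THEORETICAL PROPERTIES

A sequence $(Z_n)$ is *uniformly integrable* (UI) if $\limsup_n\mathbb{E}[|Z_n|\,\mathbb{I}(|Z_n|>c)]\to0$ as $c\to\infty$. We use two textbook facts [Kallenberg, 2002, Chapter 4].

- A sequence is UI if it is bounded in $L^2$, or if it is dominated in absolute value by a finite sum of UI sequences.
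- (Vitali's theorem.) Let $1\le p<\infty$ and $Z\in L^p$. Then $Z_n\to Z$ in $L^p$ if and only if $Z_n\xrightarrow{\mathbb{P}}Z$ and $(|Z_n|^p)$ is UI.

### B.1 PROOF OF THEOREM 3.1

*Proof.* By Appendix A.1 and Assumption 2, $\mathbb{E}[R_1]=1$, $\mathbb{E}[R_1|Y_1|]\le M$ and $\mathbb{E}[R_1Y_1]=\theta$.

**Step 1: $\widehat R_1\to R_1$ in $L^1$.** In part (c), this is Assumption 4(c). In parts (a) and (b), Assumption 4 and the continuous mapping theorem give $\widehat R_1\xrightarrow{\mathbb{P}}R_1$. Also,

$$\text{(a)}\quad |\widehat R_1|\le\delta^{-1}\widehat f(W_1\mid x),\qquad\qquad \text{(b)}\quad |\widehat R_1|\le\widehat O_1^{\,2}(W_1,X_1,x)+\widehat O_2^{\,2}(X_1,x).$$

The right side of (a) is bounded in $L^2$, by Assumption 5(a). The two squares in (b) are UI, since Assumptions 4(b) and 5(b) make $\widehat O_1$ and $\widehat O_2$ converge in $L^2$ to square-integrable limits. Hence, $\widehat R_1$ is UI, and Vitali's theorem gives the claim.

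**Step 2: averaging.** By Assumptions 1 and 3, $(\widehat R_i,R_i,Y_i)$ has the same law for every $i$. By (C1), the weights are functions of $\mathcal{D}:=(U,(X_i,W_i)_{i=1}^n)$. By independence, $\mathbb{E}[|Y_1|\mid\mathcal{D}]=\mathbb{E}[|Y_1|\mid X_1,W_1]\le M$. Therefore,

$$\begin{aligned}
\mathbb{E}\left|\frac1n\sum_{i=1}^n(\widehat R_i-R_i)Y_i\right|
&\le \mathbb{E}\big[|\widehat R_1-R_1|\,|Y_1|\big] && \text{symmetry}\\
&\le M\,\mathbb{E}|\widehat R_1-R_1|\to0. && \text{conditioning on }\mathcal{D}\text{, Step 1}
\end{aligned}$$

Since $\frac1n\sum_i R_iY_i\to\theta$ by the law of large numbers, the numerator in Equation 1 tends to $\theta$ in probability. The same argument, with $Y_i$ and $M$ replaced by $1$, shows that the denominator tends to $\mathbb{E}[R_1]=1$. Hence, $\widehat\theta\xrightarrow{\mathbb{P}}\theta$. □

### B.2 PROOF OF COROLLARY 3.2

*Proof.* (a) Appendix B.1 uses Assumption 4(a) only to obtain convergence in probability.

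(b) Fix $C>\max_{x'}O_2(x',x)$. For $x'\in\{0,1\}$, let $A_n$ be the event $|\widehat O_2(x',x)|>C$. By the law of large numbers, symmetry and the convergence of $\widehat O_2(X_1,x)$, in this order,

$$f(x')\,\mathbb{P}(A_n)=\mathbb{E}\left[\mathbb{I}(A_n)\,\frac1n\sum_{i=1}^n\mathbb{I}(X_i=x')\right]+o(1)=\mathbb{P}(A_n,\,X_1=x')+o(1)=o(1).$$

Thus, clipping $\widehat O_2$ to $[-C,C]$ changes $\widehat\theta$ with probability tending to $0$. After clipping, $\widehat R_1\xrightarrow{\mathbb{P}}R_1$ still holds, and $|\widehat R_1|\le C\,|\widehat O_1(W_1,X_1,x)|$. This bound is UI, because $\widehat O_1(W_1,X_1,x)$ converges in $L^1$ to $R_1/O_2(X_1,x)$, which is integrable since $O_2$ takes finitely many positive values. Hence, $\widehat R_1\to R_1$ in $L^1$, and Step 2 applies unchanged. □
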